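\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Disc}{\operatorname{Disc}}

\title{A lower bound and a phase transition\\ for the eigenvalues of sparse random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnin and Imbert proved that the trace invariants of heavy-Wigner tensors converge. We examine how far this controls the complex eigenvalues of the tensor itself, in order $p\geq3$. Consider real symmetric tensors whose trace invariants have the same limits as those of the Erd\H{o}s--R\'enyi hypergraph with edge probability $c/N^{p-1}$. We show that every limit point of their eigenvalue distributions dominates an explicit atomic measure. This measure has mass one exactly when $c\leq c_*=(p-1)!\,(1-1/p)^{p-2}$, and the distributions then converge. This range extends beyond the birth of the giant component.

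Two examples show that the threshold is intrinsic. For $c>c_*$ and the adjacency tensor with an arbitrarily small absolutely continuous diagonal, the missing mass is the proportion of eigenvalues whose eigenvectors have supports of linear size. For power hypergraphs of sparse random graphs, the limit law has a continuous part exactly when the corresponding lower bound has mass less than one.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{General framework}

\paragraph{Eigenvalues.}
Fix $p\geq3$ and put $d=p-1$. For a symmetric tensor $T\in(\C^N)^{\otimes p}$, let $\|T\|$ be its Frobenius norm and $T.x^d$ its contraction with $d$ copies of $x$. Following Qi \cite{Qi}, $\lambda\in\C$ is an \emph{eigenvalue} if $T.x^d=\lambda x^{\circ d}$ for some $x\neq0$, where $x^{\circ d}=(x_1^d,\dots,x_N^d)$. The eigenvalues are the roots of the resultant
\[
\chi_T(\lambda)=\Res(\lambda x^{\circ d}-T.x^d),
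\]
a monic polynomial of degree $D=Nd^{N-1}$. We write $\mu_T$ for the uniform probability measure on these roots, counted with multiplicity.

\paragraph{Hypergraph.}
Except for test hypergraphs, all hypergraphs are simple and $p$-uniform. We write $|H|$ and $e(H)$ for the numbers of vertices and hyperedges of $H$, and $H[S]$ for the hypergraph induced on $S$. A \emph{hypertree} is a hypergraph whose vertex--hyperedge incidence graph is a tree; a single vertex is allowed. The adjacency tensor $T_H$ has entry $1/d!$ at each ordering of a hyperedge, and $0$ elsewhere. The \emph{matching polynomial} of a finite hypertree $F$ is
\[
\varphi_F(z)=\sum_{M}(-1)^{|M|}\prod_{v\text{ not covered by }M}z_v ,
\]
where $M$ runs over the sets of disjoint hyperedges. Let $\rho_F$ be the uniform probability measure on the $|F|$ roots of $\lambda\mapsto\varphi_F(\lambda\one)$.

\paragraph{Trace invariant.}
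A test hypergraph $\mathfrak h=(V,E)$ may have repeated hyperedges, and repeated vertices inside a hyperedge. When it is connected we set, as in \cite{BI},
\[
\mathrm{tr}^0_{\mathfrak h}(T)=\frac1N\sum_{\phi:V\to[N]\text{ injective}}\ \prod_{e\in E}T_{\phi(e)} .
\]
Let $\bar e(\mathfrak h)$ be the number of its distinct hyperedges. It is a \emph{fat hypertree} if these form a hypertree.

\paragraph{Percolation.}
Put
\[
q=\frac{p^{p-2}}{(p-1)^{p-1}}\in(0,1).
\]
Given a random rooted locally finite hypertree $\mathcal T$, keep each hyperedge independently with probability $q$, and let $\mathcal C$ be the cluster of the root. Define
\[
\nu_{\mathcal T}=\E\big[\rho_{\mathcal C}\,;\,|\mathcal C|<\infty\big].
\]
This is a purely atomic measure of mass $\P(|\mathcal C|<\infty)$.

\subsection{Main results}

For real symmetric matrices, trace invariants give the moments of the spectrum, and the moments usually give the limit law. For $p\geq3$, Bonnin and Imbert \cite{BI} prove that the trace invariants of heavy-Wigner tensors converge, and they identify the matrices whose action preserves the eigenvalues. Their limit laws, however, concern a matrix contraction of $T$. The method of moments does not reach $\mu_T$, because the numbers $\int\lambda^k\,\mathrm d\mu$ do not determine a measure on $\C$. We ask how far their theorem can nevertheless be pushed towards $\mu_T$.

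\paragraph{A lower bound.}
Our first result is deterministic.

\begin{theorem}\label{thm:lower}
Let $H_N$ be hypergraphs with $N$ vertices and $O(N)$ hyperedges that converge locally weakly to a random hypertree $\mathcal T$. Let $T_N$ be real or complex symmetric tensors with $\|T_N-T_{H_N}\|=o(\sqrt N)$. Then $(\mu_{T_N})$ is tight, and each of its limit points $\mu$ satisfies
\[
\mu\geq\nu_{\mathcal T}.
\]
In particular, if $\mathcal C$ is almost surely finite, then $\mu_{T_N}\to\nu_{\mathcal T}$ weakly.
\end{theorem}

The hypertree $\mathcal T$ may be infinite, and the perturbation may be dense and chosen adversarially.

\paragraph{From trace invariants to eigenvalues.}
The Erd\H{o}s--R\'enyi hypergraph with edge probability $c/N^d$ has as local limit the Galton--Watson hypertree with $\mathrm{Poi}(c/d!)$ offspring hyperedges \cite[Theorem 4.4]{BI}. The cluster $\mathcal C$ is then the same kind of hypertree with $qc$ in place of $c$, and $\nu_{\mathcal T}$ equals
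\begin{equation}\label{eq:nuc}
\nu_c=\sum_F\frac{|F|\,(qc)^{e(F)}}{|\mathrm{Aut}(F)|}\,e^{-qc|F|/d!}\,\rho_F .
\end{equation}
The sum is over isomorphism classes of finite hypertrees. The mass of $\nu_c$ is $1-\theta(c)$, where $\theta(c)$ is the largest solution in $[0,1]$ of $1-\theta=\exp\big(-\frac{qc}{d!}(1-(1-\theta)^d)\big)$. Thus $\theta(c)=0$ if and only if
\[
c\leq c_*:=\frac{(p-2)!}{q}=(p-1)!\Big(1-\frac1p\Big)^{p-2}.
\]
The giant component appears earlier, at $c=(p-2)!$. For $p=3$ the two thresholds are $1$ and $4/3$, and for large $p$ their ratio is asymptotic to $p/e$.

\begin{theorem}\label{thm:ER}
Let $c>0$, and let $T_N$ be real symmetric tensors such that
\begin{equation}\label{eq:hyp}
\mathrm{tr}^0_{\mathfrak h}(d!\,T_N)\longrightarrow c^{\bar e(\mathfrak h)}\,\one_{\mathfrak h\text{ is a fat hypertree}}
\end{equation}
for every connected test hypergraph whose hyperedges all have multiplicity at least two. Then $(\mu_{T_N})$ is tight and every limit point dominates $\nu_c$. The support of $\nu_c$ is the whole complex plane.

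If $c\leq c_*$, then $\mu_{T_N}\to\nu_c$ weakly. For random tensors satisfying \eqref{eq:hyp} in probability, this convergence holds in probability.
\end{theorem}

Condition \eqref{eq:hyp} holds in probability for the Erd\H{o}s--R\'enyi adjacency tensor, by the law of large numbers for subgraph counts. By \cite[Theorems 1.6 and 2.4]{BI}, it also holds for real heavy-Wigner tensors with parameters $M_k=c/d!^k$. These include the centered adjacency tensor, which is the tensor of \cite[Section 4]{BI} up to a scalar.

\paragraph{Optimality of the threshold.}
Our first example identifies the mass that $\nu_c$ misses.

\begin{theorem}\label{thm:sharp}
Let $H_N$ be the Erd\H{o}s--R\'enyi hypergraph with edge probability $c/N^d$. Let $T_N$ be obtained from $T_{H_N}$ by setting $T_{v,\dots,v}=\eta_v$, where $\eta\in\R^N$ is independent of $H_N$ and has a density. Almost surely, all eigenvectors of a given eigenvalue $\lambda$ have the same support $S(\lambda)$. Moreover, the following hold.
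\begin{enumerate}
\item For every $k$, $\mu_{T_N}\{\lambda:|S(\lambda)|=k\}\to\P(|\mathcal C|=k)$ in probability.
\item If $c>c_*$, there is $\delta>0$ such that $\mu_{T_N}\{\lambda:|S(\lambda)|>\delta N\}\to\theta(c)>0$ in probability.
\item For $\varepsilon>0$, let $n_\varepsilon$ be the least number of points that carry mass at least $1-\varepsilon$ for $\mu_{T_N}$. With probability tending to one, $n_\varepsilon=O(N)$ if $c\leq c_*$, whereas $n_\varepsilon\geq e^{\delta'N}$ for some $\delta'>0$ if $c>c_*$ and $\varepsilon<\theta(c)$.
\end{enumerate}
\end{theorem}

The diagonal may be as small as we like. If $\max_v|\eta_v|\leq1/N$, these tensors satisfy \eqref{eq:hyp} in probability.

The second example shows that the percolation criterion of Theorem \ref{thm:lower} can be exactly the condition for a purely atomic limit. The \emph{power hypergraph} of a graph is obtained by adding $p-2$ new vertices to each edge.

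\begin{theorem}\label{thm:power}
Let $\gamma>0$ and let $H_n$ be the power hypergraph of the random graph $G(n,\gamma/n)$. Then $\mu_{T_{H_n}}$ converges weakly in probability to a deterministic law. This law has a continuous part if and only if $q\gamma>1$, that is, if and only if the cluster $\mathcal C$ in the local limit is infinite with positive probability.
\end{theorem}

For the Erd\H{o}s--R\'enyi hypergraph with $c>c_*$, we prove neither that $\mu_{T_N}$ converges nor that its limit points have a continuous part.

Section \ref{sec:mult} contains the algebraic tools. Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}, Theorems \ref{thm:ER} and \ref{thm:sharp} in Section \ref{sec:ER}, and Theorem \ref{thm:power} in Section \ref{sec:power}.

\subsection{Relation to previous works}

\paragraph{Random hypergraphs.}
Cooper \cite{Co} raised the problem of describing the tensor spectrum of a random hypergraph, and bounded the spectral radius of the centered tensor in the dense case. See \cite{LP} for norm bounds, and the recent preprint \cite{X} on centered adjacency tensors. The limit laws of \cite{AP,BI} in the sparse regime are laws of associated matrices. We are not aware of an earlier determination of the limit of $\mu_{T_H}$ for a sparse Erd\H{o}s--R\'enyi hypergraph with a giant component. For graphs, Bordenave, Sen and Vir\'ag \cite{BSV} showed that the limit law is purely atomic exactly when there is no giant component. By Theorem \ref{thm:ER}, this criterion fails for every $p\geq3$.

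\paragraph{Hypertrees.}
Clark and Cooper \cite{CC} described the eigenvalues of a hypertree through matching polynomials. Li, Su and Fallat \cite{LSF} found the multiplicities. In our notation, their formula says that $\mu_{T_F}=\nu_F$ for a finite hypertree with a uniform root. The constant $q$ is already implicit in the pendant edge formula of \cite{BC}. These results can be applied component by component when $c\leq(p-2)!$. They cover neither a giant component with cycles nor a dense perturbation such as centering.

\paragraph{Resultants.}
The tools of Section \ref{sec:mult} have classical sources. Lemma \ref{lem:order} is one half of Dimca's formula for the multiplicity of a discriminant \cite{Di}; see \cite{DTZ} for recent work on multiplicities of resultants and tensor eigenvalues. Lemma \ref{lem:hadamard} rests on an integral formula of the kind proved by Bassanelli and Berteloot \cite{BB}. Lemmas \ref{lem:factors} and \ref{lem:boundary} follow the pattern of the factorization of the principal $A$-determinant \cite[Chapter 10]{GKZ}. The step that makes the lower bound stable is Proposition \ref{prop:stable}.

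\section{Multiplicities in the characteristic polynomial}\label{sec:mult}

In this section we attach a factor of the characteristic polynomial to each possible support of an eigenvector, and we estimate its exponent. The word \emph{generic} means outside a proper algebraic subset.

\subsection{Resultants}

We use the standard properties of the resultant of $N$ forms of degree $d$ in $N$ variables \cite[Chapter 13]{GKZ}. It vanishes exactly when the forms have a common nonzero root, it equals $1$ at $x^{\circ d}$, and $\Res(Uf)=(\det U)^{d^{N-1}}\Res(f)$ for any matrix $U$. If $N-1$ of the forms have finitely many common projective zeros, then, as a function of the last form, the resultant is a constant times the product of its values at these zeros. This is the Poisson formula.

For a form $W$ of degree $p$, put $\Disc(W)=\Res(\nabla W)$. If $\Disc(W|_{x_v=0})\neq0$, then $W|_{x_v=1}$ has $d^{N-1}$ critical points $\xi$, counted with their Milnor numbers. Euler's identity gives $\partial_vW(\xi)=pW(\xi)$, and the Poisson formula reads
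\begin{equation}\label{eq:poisson}
\Disc(W)=\Disc(W|_{x_v=0})^d\prod_\xi pW(\xi).
\end{equation}

\begin{lemma}\label{lem:order}
Assume that $\Disc(W|_{x_v=0})\neq0$ and that $m$ of the points $\xi$, counted with multiplicity, satisfy $W(\xi)=0$. Then the polynomial $\Disc$ vanishes to order at least $m$ at $W$.
\end{lemma}

\begin{proof}
Let $W'$ be any form of degree $p$. For small $t>0$, the critical points of $(W+tW')|_{x_v=1}$ are Puiseux series $\xi(t)$ converging to those of $W|_{x_v=1}$. The derivative of $(W+tW')(\xi(t))$ is $W'(\xi(t))$, which is bounded. So $m$ factors in \eqref{eq:poisson} are $O(t)$ and the others are bounded.
\end{proof}

\begin{lemma}\label{lem:hadamard}
Every symmetric tensor satisfies $|\Res(T.x^d)|\leq(2\,d!\,\|T\|^2/N)^{D/2}$.
\end{lemma}

\begin{proof}
Put $f=T.x^d$ and $g=x^{\circ d}$, and assume $\Res f\neq0$. The function $u=\log(|f|/|g|)$ is smooth on $\C\mathrm P^{N-1}$. Let $\omega_f,\omega_g$ be the pullbacks under $f,g$ of the Fubini--Study form of volume one. Then $\omega_f-\omega_g=\frac i\pi\partial\bar\partial u$. Take independent standard complex Gaussian linear forms $\ell_1,\dots,\ell_N$, and set
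\[
a_j=\E\log|\Res(\ell_1f,\dots,\ell_jf,\ell_{j+1}g,\dots,\ell_Ng)| .
\]
These numbers are finite because $f$ and $g$ vanish only at $0$, and $a_N-a_0=\log|\Res f|$.

By the Poisson formula, $a_{j+1}-a_j$ is the expected sum of $u$ over the common zeros of the $N-1$ forms of index other than $j+1$. Crofton's formula gives
\[
a_{j+1}-a_j=\int u\ \omega_f^j\wedge\omega_g^{N-1-j}.
\]
This is nonincreasing in $j$, since by Stokes' theorem its increment is
\[
-\int\tfrac i\pi\,\partial u\wedge\bar\partial u\wedge\omega_f^j\wedge\omega_g^{N-2-j}\leq0.
\]
Hence $\log|\Res f|\leq N\int u\,\omega_g^{N-1}=D\,\E u(X)$, where the $X_v$ are independent and rotation invariant, and $X_v^d$ is standard complex Gaussian.

The monomials of degree $d$ in $X$ are orthogonal, and have $L^2$ norm at most one by H\"older's inequality. So $\E|f(X)|^2\leq d!\,\|T\|^2$. By concavity, $\E\log|g(X)|^2\geq\log N+\E\log|X_1^d|^2\geq\log(N/2)$. Jensen's inequality applied to $|f(X)|^2$ concludes.
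\end{proof}

\subsection{Factors and supports}

Let $H$ have vertex set $[N]$. Write $x^e=\prod_{v\in e}x_v$ and
\[
W_{H,z}(x)=\frac1p\sum_vz_vx_v^p-\sum_{e}x^e,\qquad\Delta_H(z)=\Disc(W_{H,z}).
\]
Then $\chi_{T_H}(\lambda)=\Delta_H(\lambda\one)$. By \eqref{eq:poisson} and induction,
\begin{equation}\label{eq:lead}
\Delta_H\text{ has degree }d^{N-1}\text{ in }z_v,\text{ with leading coefficient }\Delta_{H-v}^d .
\end{equation}
In particular $\Delta_H$ contains the monomial $\prod_vz_v^{d^{N-1}}$. Every factor $P$ of $\Delta_H$ therefore contains $\prod_vz_v^{\deg_{z_v}P}$. It follows that $\lambda\mapsto P(\lambda\one-\eta)$ has degree $\deg P$, with leading coefficient independent of $\eta$.

For $\emptyset\neq S\subset[N]$, define $\Psi_S:(\C^*)^S\to\C^S$ by $\Psi_S(x)_v=x_v^{-p}\sum_{v\in e\subset S}x^e$. A vector $x$ with support $S$ solves $\nabla W_{H,z}(x)=0$ if and only if
\[
(z_v)_{v\in S}=\Psi_S(x)\qquad\text{and}\qquad\sum_{e:\,e\setminus S=\{w\}}x^{e\setminus\{w\}}=0\quad\text{for all }w\notin S .
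\]
Let $Y_S\subset\C^N$ be the closure of the set of $z$ for which such an $x$ exists, so that $\{\Delta_H=0\}=\bigcup_SY_S$.

Call $S$ \emph{admissible in $H$} if no hyperedge has exactly one vertex outside $S$ and $\Psi_S$ has generic rank $|S|-1$. Since $\Psi_S$ is homogeneous of degree zero, $Y_S$ has codimension at least two when $S$ is not admissible. When $S$ is admissible, $Y_S$ is the zero set of an irreducible polynomial $P_S$ in $(z_v)_{v\in S}$ that depends only on $H[S]$. Let $m_H(S)$ be its exponent in $\Delta_H$, and put $m_H(S)=0$ for the other sets.

Finally, let $\Gamma_S$ be the group of vectors $(\zeta_v)_{v\in S}$ of $p$-th roots of unity such that $\zeta^e=1$ for all hyperedges $e\subset S$, taken modulo constant vectors.

\begin{lemma}\label{lem:factors}
Let $S$ be admissible in $H$ and let $v\in S$.
\begin{enumerate}
\item[(a)] $H[S]$ is connected and $P_S$ involves every $z_u$, $u\in S$. Hence the $P_S$ are distinct, and $\Delta_H$ is a constant times $\prod_SP_S^{m_H(S)}$.
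\item[(b)] For generic $z\in Y_S$, the polynomial $W_{H,z}|_{x_v=1}$ has exactly $|\Gamma_S|$ distinct critical points of value zero, and $m_H(S)$ is the sum of their Milnor numbers. They have support $S$ and are nondegenerate critical points of $W_{H[S],z}|_{x_v=1}$.
\item[(c)] $|\Gamma_S|\leq q^{(|S|-1)/d}\,d^{|S|-1}$, with equality if $H[S]$ is a hypertree.
\end{enumerate}
Moreover, the vertex set of a hypertree $F$ is admissible in $F$, and its polynomial is $\varphi_F$.
\end{lemma}

\begin{proof}
(a) If $H[S]$ were disconnected, $\Psi_S$ would be invariant under separate scalings of the components, so its rank would be at most $|S|-2$. Along $z=\Psi_S(x)$, both $W_{H[S],z}(x)$ and its gradient in $x$ vanish. Differentiating the first identity gives $\sum_ux_u^p\,\mathrm dz_u=0$. So at a generic point, $\nabla P_S$ is a nonzero multiple of $(x_u^p)_{u\in S}$.

(b) A generic $z\in Y_S$ lies in no other $Y_{S'}$, and all its preimages under $\Psi_S$ are generic, by a dimension count. By the formula for $\nabla P_S$, two preimages with $x_v=1$ differ by a vector $\zeta$ of $p$-th roots of unity. The relation $\Psi_S(\zeta x)=\Psi_S(x)$ holds at a generic $x$ only if it holds identically, that is, if $\zeta\in\Gamma_S$. This gives $|\Gamma_S|$ points.

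By (a), $\Delta_{H-v}(z)\neq0$ and $\partial_{z_v}P_S(z)\neq0$. Comparing orders of vanishing in $z_v$ in \eqref{eq:poisson} gives the formula for $m_H(S)$. Differentiating the second identity in (a) shows that the Hessian of $W_{H[S],z}$ at $x$ is $-\mathrm{diag}(x^{\circ d})$ times the Jacobian of $\Psi_S$. Its kernel is therefore $\C x$. Since it is symmetric and $x_v\neq0$, deleting row and column $v$ leaves an invertible matrix.

(c) Normalize $\zeta_v=1$. Starting from $v$, add the hyperedges of $H[S]$ one by one, keeping their union connected. A hyperedge that brings $r\geq1$ new vertices multiplies the number of solutions by $p^{r-1}\leq qd^r$, with equality when $r=d$. One that brings none cannot increase this number. At least $(|S|-1)/d$ hyperedges bring new vertices, and in a hypertree each brings $d$.

Now let $F$ be a hypertree on $S$, and put $a_{u,e}=x^e/x_u^p$. Then $z=\Psi_S(x)$ satisfies $z_u=\sum_{e\ni u}a_{u,e}$, and $\prod_{u\in e}a_{u,e}=1$. Working inwards from the leaves, these relations determine all $a_{u,e}$ from $z$, and hence all ratios $x_u^p/x_w^p$. So $\Psi_S$ has finite fibres modulo scaling, and $S$ is admissible.

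Let $\sigma$ run over the maps assigning to each vertex a hyperedge containing it. Let $A(\sigma)$ be the set of hyperedges assigned to all $p$ of their vertices. The same relations give
\[
\varphi_F(z)=\sum_\sigma\prod_ua_{u,\sigma(u)}\sum_{M\subset A(\sigma)}(-1)^{|M|}.
\]
Since $|F|=d\,e(F)+1$, the set $A(\sigma)$ is never empty, so $\varphi_F(z)=0$. Thus $P_S$ divides $\varphi_F$. The quotient is constant by (a), because $\varphi_F$ has degree one in each variable.
\end{proof}

\subsection{The boundary of a support}

A \emph{boundary hyperedge} of $S$ meets both $S$ and its complement. It is \emph{free} if it has exactly one vertex in $S$ and shares no vertex outside $S$ with another boundary hyperedge. Let $b(S)$ and $b'(S)$ be the numbers of boundary hyperedges and of free ones. We call $S$ \emph{clean} if $b(S)=b'(S)$.

We use Kouchnirenko's theorem \cite{Ko} in the following form. Suppose that a germ $g$ contains a pure power of each variable, and that its restriction to each compact face of its Newton polyhedron has no critical point in the torus. Then $g$ has the least Milnor number among all germs with that polyhedron.

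\begin{lemma}\label{lem:boundary}
Let $S$ be admissible in $H[S]$. Then
\[
m_H(S)\leq|\Gamma_S|\,d^{N-|S|}(1-q)^{b'(S)}.
\]
If $S$ is clean, equality holds. In that case $\Disc$ vanishes to order at least $m_H(S)$ at $W_{H,z}+W'$, whenever $P_S(z)=0$ and $W'$ is a form of degree $p$ in the variables outside $S$.
\end{lemma}

\begin{proof}
First let $S$ be clean. It is admissible in $H$ because $d\geq2$. Take a generic $z\in Y_S$ and one of the points $\xi$ of Lemma \ref{lem:factors}(b). On $\{x_v=1\}\subset\C^S$, choose affine coordinates $y$ centered at $\xi$ in which the quadratic part of $W_{H[S],z}$ is $\sum y_i^2$. The germ of $W_{H,z}+W'$ at $\xi$ is the sum of
\[
g=\sum_iy_i^2-\sum_{e\text{ boundary}}\xi^{e\cap S}x^{e\setminus S}+\frac1p\sum_{w\notin S}z_wx_w^p
\]
and of terms of three kinds: monomials of degree at least three in $y$, monomials $y_ix^{e\setminus S}$, and monomials of degree $p$ in the outer variables. All of these lie in the Newton polyhedron of $g$.

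\emph{The model germ.} The germ $g$ is a sum of functions of disjoint sets of variables, so its Milnor number is a product. A boundary hyperedge contributes a polynomial $\frac1p\sum_{i\leq d}z_ix_i^p-ax_1\cdots x_d$, which has $d^d$ critical points with multiplicity. Those other than $0$ have no zero coordinate and solve $z_ix_i^p=ax_1\cdots x_d$. This binomial system has $\det(pI_d-\one\one^\top)=p^{p-2}$ solutions, all simple. So the origin has multiplicity $d^d(1-q)$, and the Milnor number of $g$ is $d^{N-|S|}(1-q)^{b(S)}$.

\emph{Lower bound.} The linear relations among the exponents of $g$ are generated by one relation for each boundary hyperedge $e$, which involves $x^{e\setminus S}$ and all $x_w^p$, $w\in e\setminus S$. These monomials never lie on a common compact face: if the pure powers have weight $1$, then $x^{e\setminus S}$ has weight $d/p$. The exponents on each compact face are thus linearly independent, which excludes critical points in the torus.

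By Kouchnirenko's theorem, the Milnor number at $\xi$ is at least that of $g$, both for $W'=0$ and for generic $W'$. The first case bounds $m_H(S)$ from below. In the second, Lemma \ref{lem:order} shows that $\Disc$ vanishes to order at least $|\Gamma_S|d^{N-|S|}(1-q)^{b(S)}$. This is a closed condition, so it holds for all $z\in Y_S$ and all $W'$.

\emph{Upper bound.} Take $W'=0$ and replace $z_w$ by $\varepsilon^{-2}z_w$ for $w\notin S$. The point stays generic for all but finitely many $\varepsilon$. Substitute $\varepsilon^2x_w$ for $x_w$ and $\varepsilon^dy$ for $y$, and divide the germ by $\varepsilon^{2d}$. The result tends to $g$ as $\varepsilon\to0$. By upper semicontinuity, its Milnor number is at most that of $g$ for small $\varepsilon$. This settles the clean case.

For general $S$ and $w\notin S$, \eqref{eq:lead} gives $m_H(S)\leq d\,m_{H-w}(S)$, because $P_S$ does not involve $z_w$. Delete all outer vertices that are not in a free hyperedge. Then $S$ becomes clean, with $b'(S)$ boundary hyperedges, and the inequality follows.
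\end{proof}

Define the \emph{weight} $\pi_H(S)=m_H(S)\deg(P_S)/d^{N-1}$, taken to be $0$ if $S$ is not admissible. We have proved that
\begin{equation}\label{eq:weights}
\sum_S\pi_H(S)=N,\qquad\pi_H(S)\leq\pi_{H[S]}(S)\,(1-q)^{b'(S)}\quad\text{with equality for clean }S.
\end{equation}
If $S$ is clean and $H[S]$ is a hypertree, then
\begin{equation}\label{eq:tree}
P_S=\varphi_{H[S]},\qquad m_H(S)=d^{N-1}\,q^{e(H[S])}(1-q)^{b(S)} .
\end{equation}

\section{The lower bound}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}. A dense perturbation destroys the factors \eqref{eq:tree}. We show that they still force a high order of vanishing, because each entry of the perturbation affects only boundedly many of them.

Let $\mathcal F_K$ be the family of clean sets $S$ such that $H[S]$ is a hypertree, $|S|\leq K$ and $b(S)\leq K$. All vertices of such a set have degree at most $2K$. So each vertex lies in at most $C_K$ members of $\mathcal F_K$, where the integer $C_K$ depends only on $K$ and $p$. Put
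\[
\nu_{H,K}=\frac1N\sum_{S\in\mathcal F_K}|S|\,q^{e(H[S])}(1-q)^{b(S)}\rho_{H[S]} .
\]

\begin{proposition}\label{prop:stable}
Let $L=pKC_K$. For every symmetric tensor $R$ and all $\lambda_0,u\in\C$, the polynomial $s\mapsto\chi_{T_H+s^LR}(\lambda_0+su)$ vanishes at $s=0$ to order at least $D\,\nu_{H,K}(\{\lambda_0\})$.
\end{proposition}

\begin{proof}
Introduce a variable $t_\alpha$ for each monomial $x^\alpha$ of degree $p$, and expand
\[
\Disc\Big(W_{H,z}-\sum_\alpha t_\alpha x^\alpha\Big)=\sum_{\mathbf k}Q_{\mathbf k}(z)\,t^{\mathbf k}.
\]
Say that $\alpha$ \emph{touches} $S$ if $x^\alpha$ involves a variable of $S$. Let $k(S)$ be the sum of the $k_\alpha$ over these $\alpha$.

Let $S\in\mathcal F_K$. By Lemma \ref{lem:boundary}, the left side vanishes to order at least $m_H(S)$ wherever $P_S(z)=0$ and $t_\alpha=0$ for all $\alpha$ touching $S$. Differentiate $k_\alpha$ times in each of these $t_\alpha$, and then set them to zero. The result vanishes to order at least $m_H(S)-k(S)$ on the hypersurface $\{P_S=0\}$. Hence $P_S^{(m_H(S)-k(S))_+}$ divides $Q_{\mathbf k}$. Since the $P_S$ are distinct irreducible polynomials, the product of these powers over $\mathcal F_K$ divides $Q_{\mathbf k}$.

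Now put $z=(\lambda_0+su)\one$, and let $t$ be $s^L$ times the coefficient vector of $\frac1pR.x^p$. Let $o_S\leq K$ be the multiplicity of $\lambda_0$ as a root of $P_S(\lambda\one)$. The term of index $\mathbf k$ vanishes at $s=0$ to order at least
\[
L|\mathbf k|+\sum_{S\in\mathcal F_K}\big(m_H(S)-k(S)\big)o_S .
\]
Each $\alpha$ touches at most $pC_K$ members of $\mathcal F_K$, so $\sum_Sk(S)o_S\leq L|\mathbf k|$. Finally, $\sum_Sm_H(S)o_S=D\,\nu_{H,K}(\{\lambda_0\})$ by \eqref{eq:tree}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $\|T_N\|=O(\sqrt N)$, and the identity tensor has norm $\sqrt N$. Lemma \ref{lem:hadamard} gives $|\chi_{T_N}(\lambda)|\leq e^{O(D)}$ for $|\lambda|=1$. By Jensen's formula, $\int\log^+|\lambda|\,\mathrm d\mu_{T_N}=O(1)$. This proves tightness.

The measure $\nu_{H_N,K}$ is the average over the vertices of a bounded function of a ball of bounded radius. In a hypertree, every finite connected set $S$ is clean. If it contains the root, then $q^{e(\mathcal T[S])}(1-q)^{b(S)}$ is the probability that it is the vertex set of $\mathcal C$. Local convergence and monotone convergence therefore give
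\begin{equation}\label{eq:local}
\lim_{K\to\infty}\lim_{N\to\infty}\nu_{H_N,K}(\{\lambda_0\})=\nu_{\mathcal T}(\{\lambda_0\})\qquad\text{for all }\lambda_0\in\C .
\end{equation}
This is our only use of local convergence.

Fix $\lambda_0$, $K$ and $0<r<r'<1$. Put $a_N=\nu_{H_N,K}(\{\lambda_0\})$ and $R=r^{-L}(T_N-T_{H_N})$. For large $N$ we have $\|R\|\leq\sqrt N$. Let $|u|=1$. By Lemma \ref{lem:hadamard}, the polynomial of Proposition \ref{prop:stable} is bounded by $e^{CD}$ on the unit disc, where $C$ does not depend on $N,K,r,r'$ or $u$. The Schwarz lemma at $s=r$ gives
\[
|\chi_{T_N}(\lambda_0+ru)|\leq e^{CD}r^{Da_N}.
\]
Take logarithms and average over $u$:
\[
\int\log\max(r,|\lambda-\lambda_0|)\,\mathrm d\mu_{T_N}(\lambda)\leq C+a_N\log r .
\]
Let $B$ be the closed disc of center $\lambda_0$ and radius $r'$. The left side is at least $\mu_{T_N}(B)\log r+\log r'$, so
\[
\mu_{T_N}(B)\geq a_N-\frac{C+\log(1/r')}{\log(1/r)} .
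\]
Let $N\to\infty$ along a subsequence on which $\mu_{T_N}\to\mu$. Then let $r\to0$, $r'\to0$ and $K\to\infty$, in this order. We obtain $\mu(\{\lambda_0\})\geq\nu_{\mathcal T}(\{\lambda_0\})$. Since $\nu_{\mathcal T}$ is purely atomic, $\mu\geq\nu_{\mathcal T}$. If $\nu_{\mathcal T}$ has mass one, the two measures are equal.
\end{proof}

\section{Application 1: Erd\H{o}s--R\'enyi hypergraph}\label{sec:ER}

We first recover a hypergraph from the trace invariants. We then determine the support of $\nu_c$, and finally study the eigenvectors.

\subsection{Convergence of the eigenvalue distribution}

\begin{proof}[Proof of Theorem \ref{thm:ER}]
Put $X=d!\,T_N$, and let $H_N$ consist of the $p$-sets $e$ with $X_e>1/2$. Write $\iota(x)=\one_{x>1/2}$ and $\psi(x)=x^2-2x^3+x^4$. For real $x$ and $\varepsilon>0$,
\[
(x-\iota(x))^2\leq4\psi(x),\qquad\iota(x)\leq4x^2,\qquad|x^2-\iota(x)|\leq\varepsilon x^2+C_\varepsilon\psi(x).
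\]
Apply \eqref{eq:hyp} to a single hyperedge of multiplicity $2$, $3$ and $4$. This gives $\sum_eX_e^2=O(N)$ and $\sum_e\psi(X_e)=o(N)$. Applied to double hyperedges with repeated vertices, it shows that the squares of the remaining entries sum to $o(N)$. Hence $e(H_N)=O(N)$ and $\|T_N-T_{H_N}\|=o(\sqrt N)$.

Let $F$ be a connected hypergraph, and let $\mathrm{inj}(F)$ be the number of its embeddings in $H_N$, not necessarily induced. For an injection $\phi$, telescoping gives
\[
\Big|\prod_eX_{\phi(e)}^2-\prod_e\iota(X_{\phi(e)})\Big|\leq4^{e(F)}\sum_e\big(\varepsilon X_{\phi(e)}^2+C_\varepsilon\psi(X_{\phi(e)})\big)\prod_{e'\neq e}X_{\phi(e')}^2 .
\]
The limit in \eqref{eq:hyp} does not depend on the multiplicities, so the right side sums over $\phi$ to $O(\varepsilon N)+o(N)$. Therefore
\begin{equation}\label{eq:inj}
\mathrm{inj}(F)/N\longrightarrow c^{e(F)}\,\one_{F\text{ is a hypertree}} .
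\end{equation}

Now fix a hypertree $F$ and choose one of its embeddings uniformly. If its image is not induced or not clean, it extends to an embedding of one of finitely many connected hypergraphs that are not hypertrees. By \eqref{eq:inj}, this has probability $o(1)$. Let $b$ be the number of further hyperedges meeting the image. Apply \eqref{eq:inj} to $F$ with $j$ hyperedges attached. There are $|F|^j$ ways to attach them so as to obtain a hypertree, and $d!^j$ ways to label the new vertices. So the $j$-th factorial moment of $b$ tends to $(c|F|/d!)^j$, and $b$ converges in law to $b_F\sim\mathrm{Poi}(c|F|/d!)$. It follows that, atom by atom,
\[
\nu_{H_N,K}\longrightarrow\sum_{|F|\leq K}\frac{|F|\,(qc)^{e(F)}}{|\mathrm{Aut}(F)|}\,\E\big[(1-q)^{b_F};\,b_F\leq K\big]\,\rho_F .
\]
As $K\to\infty$, the right side increases to \eqref{eq:nuc}. So \eqref{eq:local} holds with $\nu_c$, and the proof of Theorem \ref{thm:lower} applies.

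The random case follows by passing to subsequences along which the countably many limits \eqref{eq:hyp} hold almost surely. Every hypertree has positive weight in \eqref{eq:nuc}, so the claim on the support follows from Lemma \ref{lem:dense} below.
\end{proof}

\subsection{Support of the limiting law}

The next proof generates rational functions by grafting rooted trees, an idea borrowed from Salez \cite{Sa}. The assumption $p\geq3$ allows us to multiply them.

\begin{lemma}\label{lem:dense}
The roots of the polynomials $\varphi_F(\lambda\one)$, over all hypertrees $F$, are dense in $\C$.
\end{lemma}

\begin{proof}
Suppose that an open disc $U\not\ni0$ contains no root. Put $t=-\lambda^{-p}$. For a rooted hypertree $(F,o)$, define a holomorphic function $\Sigma_F$ on $U$ by
\[
1+t\Sigma_F=\frac{\varphi_F(\lambda\one)}{\lambda\,\varphi_{F-o}(\lambda\one)},
\]
where $\varphi_{F-o}$ is the product over the components of $F-o$. This ratio has no zero in $U$. Sorting matchings by the hyperedge that covers $o$ gives
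\[
\Sigma_F=\sum_{e\ni o}\ \prod_{w\in e\setminus\{o\}}\frac1{1+t\Sigma_{F_w}},
\]
where $F_w$ is the branch rooted at $w$. Let $\mathcal A$ be the set of all $\Sigma_F$. It contains $0$ and $1$ and is closed under addition. Since $d\geq2$, for $f,g\in\mathcal A$ it contains $(1+tf)^{-1}$ and $(1+tf)^{-1}(1+tg)^{-1}$.

Let $\mathcal B$ be the set of locally uniform limits of positive multiples of elements of $\mathcal A$. It is a closed convex cone. If $f\in\mathcal A$, then $f+1/(nt)$ has no zero in $U$ for any $n\geq1$. By Hurwitz's theorem, every nonzero element of $\mathcal A$, and then of $\mathcal B$, has no zero in $U$.

Apply the two operations above to $nf$ and $ng$, rescale, and pass to the limit. This shows that $1/(tf)$ and $1/(t^2fg)$ belong to $\mathcal B$ for nonzero $f,g\in\mathcal A$, and hence for nonzero $f,g\in\mathcal B$. Applying the second operation to $1/(tf)$ and $1/(tg)$ gives $fg\in\mathcal B$. Applying the first to $1$ gives $-\lambda^p\in\mathcal B$. So $a+(-\lambda^p)^n\in\mathcal B$ for all $a>0$ and $n\geq1$. The roots of these polynomials are dense in $\C$, which is a contradiction.
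\end{proof}

\subsection{Supports of the eigenvectors}

Let $H_N$ now be the Erd\H{o}s--R\'enyi hypergraph, and put $\kappa=c/d!$. The main step is to exclude supports of intermediate size. Their weights are not explicit, so we compare $H_N$ with a hypergraph on fewer vertices. A similar comparison is used to count connected hypergraphs, as in \cite{CMS}.

\begin{proposition}\label{prop:gap}
If $c>c_*$, there are $\delta,\beta>0$ such that, for large $N$ and $1\leq k\leq\delta N$,
\[
\frac1N\,\E\sum_{|S|=k}\pi_{H_N}(S)\leq4e^{-\beta k}.
\]
\end{proposition}

\begin{proof}
Let $H^{(n)}$ be the hypergraph induced by $H_N$ on $[n]$, and put $a_k=\E\,\pi_{H^{(k)}}([k])$. Let $b_n$ and $b_n'$ be the numbers of boundary and free hyperedges of $[k]$ in $H^{(n)}$. They are independent of $H^{(k)}$. Apply \eqref{eq:weights} to $H_N$ and to $H^{(n)}$:
\begin{equation}\label{eq:compare}
\E\sum_{|S|=k}\pi_{H_N}(S)\leq\binom Nka_k\,\E(1-q)^{b_N'},\qquad\binom nka_k\,\E\big[(1-q)^{b_n};\,b_n=b_n'\big]\leq n .
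\end{equation}
Let $s\in[1/2,1]$, $n=\lfloor sN\rfloor$ and $1\leq k\leq\delta N$, with $\delta$ small. We claim that
\begin{equation}\label{eq:bdry}
\tfrac12e^{-(q\kappa s^d+O(\delta))k}\leq\E\big[(1-q)^{b_n};\,b_n=b_n'\big]\leq\E(1-q)^{b_n'}\leq2e^{-(q\kappa s^d-O(\delta))k},
\end{equation}
where the implied constants depend only on $c$ and $p$.

The variable $b_n$ is binomial. Its mean is $\kappa s^dk(1+O(\delta))$ and is at most $\kappa k$. So $\E(1-q)^{b_n}=e^{-(q\kappa s^d+O(\delta))k}$. With $A=4\kappa+1$, the exponential Markov inequality gives
\[
\P(b_n>Ak)\leq e^{-(2\kappa+1)k}\leq\tfrac12\,\E(1-q)^{b_n}.
\]
Condition on a value $b_n\leq Ak$, and reveal the boundary hyperedges in uniformly random order. Call one \emph{bad} if it has at least two vertices in $[k]$, or shares an outer vertex with an earlier one. At each step there are $O(k^2n^{p-2})$ bad candidates among order $kn^{p-1}$. So each step is bad with conditional probability $O(\delta)$.

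Let $Z$ be the number of bad hyperedges. The others have disjoint outer parts, and a bad one meets at most $d$ of these parts. Hence $b_n'\geq b_n-pZ$. We also have
\[
\P(Z=0\mid b_n)\geq e^{-O(\delta)k},\qquad\E\big[(1-q)^{-pZ}\mid b_n\big]\leq e^{O(\delta)k}.
\]
Together these estimates prove \eqref{eq:bdry}.

Eliminate $a_k$ in \eqref{eq:compare}. Use the upper bound in \eqref{eq:bdry} with $s=1$, the lower bound with general $s$, and $\binom Nk/\binom nk\leq s^{-k}e^{O(\delta)k}$. This gives
\[
\frac1N\,\E\sum_{|S|=k}\pi_{H_N}(S)\leq4e^{(h(s)+O(\delta))k},\qquad h(s)=q\kappa(s^d-1)-\log s .
\]
Now $h(1)=0$ and $h'(1)=c/c_*-1>0$. Choose $s<1$ with $h(s)<0$, and then choose $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Condition on $H=H_N$, so that $\chi_{T_N}(\lambda)=\Delta_H(\lambda\one-\eta)$. The sets $Y_S$ with $S$ not admissible have codimension at least two, and so do the pairwise intersections of the others. The line $\C\one-\eta$ meets one of these sets only when $\eta$ lies in a proper algebraic subset, which has probability zero. So $S(\lambda)$ is well defined, and $S(\lambda)=S$ exactly when $S$ is admissible and $P_S(\lambda\one-\eta)=0$.

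This last polynomial is irreducible in $(\lambda,\eta)$, so its roots in $\lambda$ are almost surely simple. With Lemmas \ref{lem:factors}(c) and \ref{lem:boundary}, we get
\begin{equation}\label{eq:mass}
\mu_{T_N}\{\lambda:S(\lambda)=S\}=\frac{\pi_H(S)}N,\qquad\mu_{T_N}(\{\lambda\})=\frac{m_H(S(\lambda))}{D}\leq q^{(|S(\lambda)|-1)/d}.
\end{equation}

Fix $k$. Only connected sets have positive weight, and $\pi_H(S)\leq|S|$ by \eqref{eq:weights}. The limits \eqref{eq:inj} hold in probability for $H_N$. By the argument that follows them, the number of connected $k$-sets outside $\mathcal F_K$, divided by $N$, tends to zero in probability as $N\to\infty$ and then $K\to\infty$. In the same limit, the $k$-sets in $\mathcal F_K$ have total weight asymptotic to $N\,\P(|\mathcal C|=k)$. This proves the first point.

Let $c>c_*$. By Proposition \ref{prop:gap}, the eigenvalues with $K<|S(\lambda)|\leq\delta N$ have expected mass $O(e^{-\beta K})$. The second point follows from the first by letting $K\to\infty$.

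If $c\leq c_*$ and $K$ is large, the members of $\mathcal F_K$ carry mass at least $1-\varepsilon$ with probability tending to one. They account for at most $C_KN$ distinct eigenvalues. If $c>c_*$ and $\varepsilon<\theta(c)$, any set of mass at least $1-\varepsilon$ contains eigenvalues with $|S(\lambda)|>\delta N$ of total mass at least $(\theta(c)-\varepsilon)/2$, with probability tending to one. By \eqref{eq:mass}, each has mass at most $q^{(\delta N-1)/d}$. This proves the third point.
\end{proof}

\section{Application 2: power hypergraph}\label{sec:power}

The spectrum of a power hypergraph lies on $p$ half-lines, so the method of moments is available. Theorem \ref{thm:power} then follows by combining two known results.

Let $H$ be the power hypergraph of a graph $G$, and let $N=|H|$. Chen, van Dam and Bu \cite[Lemma 2.4 and Proposition 4.8]{CDB} show that every eigenvalue of $T_H$ satisfies $\lambda^p\geq0$, that the power sums of order not divisible by $p$ vanish, and that for $\ell\geq1$,
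\begin{equation}\label{eq:CDB}
N\int\lambda^{p\ell}\,\mathrm d\mu_{T_H}=\sum_{J}\frac{2^{e(J)-|J|}\,p^{(p-3)e(J)+|J|}}{d^{\,|J|+(p-2)e(J)-1}}\ \mathsf w_{2\ell}(J).
\end{equation}
Here $J$ runs over the connected subgraphs of $G$. The number $\mathsf w_{2\ell}(J)$ counts the closed walks of length $2\ell$ in $J$ that use each edge a positive even number of times.

Let $\sigma_\gamma$ be the limiting spectral law of the adjacency matrix of $G(n,\gamma/n)$. Bordenave, Sen and Vir\'ag \cite[Theorem 1.1]{BSV} show that it has a continuous part if and only if $\gamma>1$.

\begin{proof}[Proof of Theorem \ref{thm:power}]
When $J$ is a tree, the fraction in \eqref{eq:CDB} equals $\frac p2q^{e(J)}$. In probability, the number of copies of a tree $J$ in $G(n,\gamma/n)$ is asymptotic to $n\gamma^{e(J)}/|\mathrm{Aut}(J)|$, every other connected graph has $o(n)$ copies, and $N/n\to1+(p-2)\gamma/2$. With $a=p/(2+(p-2)\gamma)$, we obtain for $\ell\geq1$
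\[
\int\lambda^{p\ell}\,\mathrm d\mu_{T_{H_n}}\longrightarrow a\sum_{\text{trees }J}\frac{(q\gamma)^{e(J)}}{|\mathrm{Aut}(J)|}\,\mathsf w_{2\ell}(J)=a\int x^{2\ell}\,\mathrm d\sigma_{q\gamma}.
\]
Up to isomorphism, a closed walk is determined by a partition of its $2\ell$ times. These moments are therefore at most $(C\ell)^{2\ell}$, and the symmetric measure $x^2\sigma_{q\gamma}$ satisfies Carleman's condition.

Let $\tau_n$ be the law of $\pm|\lambda|^{p/2}$ under $\mu_{T_{H_n}}$, with an independent uniform sign. By the method of moments, $x^2\tau_n\to a\,x^2\sigma_{q\gamma}$ weakly in probability. So $\tau_n$ converges to the probability measure that agrees with $a\sigma_{q\gamma}$ off the origin.

The vanishing of the other power sums means that $\mu_{T_{H_n}}$ is invariant under multiplication by $p$-th roots of unity. It is thus the law of $\zeta|x|^{2/p}$, where $x\sim\tau_n$ and $\zeta$ is an independent uniform $p$-th root of unity. Hence it converges, and its limit has a continuous part exactly when $\sigma_{q\gamma}$ does, that is, when $q\gamma>1$.
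\end{proof}

\end{document}
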